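\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gtil}{\widetilde G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\fil}{\mathcal F}
\newcommand{\res}{\mathsf{Res}}
\newcommand{\one}{\mathbf 1}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Threshold for Variance Reduction in Anytime Algorithms\\ for Stochastic Monotone Variational Inequalities}
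\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how regular the noise must be for variance reduction to give an anytime last-iterate rate of $O(t^{-1/2})$ for stochastic monotone variational inequalities. Existing results need mean-square Lipschitz samples. We assume only that the noise is mean-square H\"older with exponent $\nu$, and we ask for a small root-mean-square residual at every point where the oracle is called. The optimal dimension-free rate is $t^{-1/2}$ for $\nu>1/2$ and $t^{-1/(3-2\nu)}$ for $\nu<1/2$, with no logarithmic factors. The critical value $\nu=1/2$ is the exponent of discontinuous samples, such as those in quantile regression. There the optimal rate is $t^{-1/2}$ up to a polylogarithmic factor, and $O(t^{-1/2})$ is impossible. Our algorithm uses two oracle calls and one proximal step per iteration, stores $O(\log t)$ vectors, and allows unbounded feasible sets and unbounded variance. The lower bounds hold for all randomized algorithms, with any fixed number of simultaneous calls per sample.
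\end{abstract}

\section{Introduction}
We study the problem of finding $z^\star$ with
\begin{equation}\label{eq:inclusion}
0\in G(z^\star)+\partial r(z^\star),
\end{equation}
where $G\colon\R^d\to\R^d$ is monotone and Lipschitz, $r$ is convex, and $G$ is accessible through unbiased samples $\gtil(z,\xi)$. Monotone games, convex-concave min-max problems and linearly constrained convex programs all have this form.

An \emph{anytime last-iterate} guarantee bounds the error at the point that the algorithm is currently using, at every time and without a horizon. This is the relevant guarantee when each query is a decision that is carried out. Kim and Alacaoglu \cite{KA26} proved two such results. With one call per sample, their rate is $O(t^{-1/4})$. With two calls per sample it is $O(t^{-1/2})$, provided that
\begin{equation}\label{eq:msl}
\E\|\gtil(x,\xi)-\gtil(y,\xi)\|^2\le\Lambda^2\|x-y\|^2 .
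\end{equation}
Lee and Kim \cite{LK26} also obtained the second rate under this condition.

Condition \eqref{eq:msl} fails in many problems whose mean operator is Lipschitz. A sample that jumps across a random hyperplane separates $x$ from $y$ with probability of order $\|x-y\|$. The left-hand side of \eqref{eq:msl} is then of order $\|x-y\|$. We ask how much regularity the second call needs in order to be useful, and we answer this on the whole H\"older scale.

\paragraph{Optimality measures.} With $L$ a Lipschitz constant of $G$, the gradient mapping and the tangent residual are
\[
\cG(z)=L\big(z-\prox_{r/L}(z-G(z)/L)\big),\qquad \res(z)=\inf_{s\in\partial r(z)}\|G(z)+s\|.
\]
Since proximal operators are nonexpansive, $\cG$ is $3L$-Lipschitz and $\|\cG(z)\|\le\res(z)$. We bound the root mean square of $\|\cG\|$ at \emph{every query point}. Some such convention is needed to speak of optimal last-iterate rates, because any offline method could otherwise rename its latest output as its last iterate. Both algorithms of \cite{KA26} meet this requirement.

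\begin{table}[t]
\centering\small
\begin{tabular}{lllcll}
\toprule
\textbf{Method}&\textbf{Noise}&\textbf{Calls}&\textbf{All queries}&\textbf{Rate}&\textbf{Lower bound}\\
\midrule
\cite[Alg.~1]{KA26}&quadratic variance growth&1&\checkmark&$t^{-1/4}$&\\
\cite[RRSEG]{LK26}&bounded variance&1&$\times$&$T^{-1/2}\log^{3/2}T$&\\
\cite[Alg.~2]{KA26}, \cite[VRAF]{LK26}&$\nu=1$&2&\checkmark&$t^{-1/2}$&\\
\midrule
\textbf{This paper}&$1/2<\nu\le1$&2&\checkmark&$t^{-1/2}$&$t^{-1/2}$\\
&$\nu=1/2$&2&\checkmark&$t^{-1/2}\log^{5/2}t$&$\big(\frac{\log t}{t\log\log t}\big)^{1/2}$\\
&$0\le\nu<1/2$&2&\checkmark&$t^{-1/(3-2\nu)}$&$t^{-1/(3-2\nu)}$\\
\bottomrule
\end{tabular}
\caption{\small Root-mean-square residual rates. ``Calls'' counts oracle calls per sample, $T$ is a fixed horizon, and $\nu$ is the exponent in Assumption~\ref{asp:2}. The lower bounds are in the sense of Theorem~\ref{th:lower}.}
\label{tab:rates}
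\end{table}

\paragraph{Related works.} Anytime last-iterate rates for methods with Halpern anchoring \cite{Hal67} appear in \cite{SYL26,ZLS26,KA26,LK26}. Anchoring was combined with recursive variance reduction in \cite{CSGD22}. The two-call methods of \cite{KA26,LK26}, which are the closest to our work, use the STORM estimator \cite{CO19}.

If only a final output is evaluated, bounded variance suffices for $\widetilde O(\varepsilon^{-2})$ complexity \cite{CL24,JLZ26,LK26}; see \cite{YJC26} for nonexpansive maps. These results do not give that rate at the query points. Some logarithmic factor is also unavoidable under bounded variance alone \cite{FSS19}. To our knowledge, the complexity $O(\varepsilon^{-2})$ for \eqref{eq:inclusion} was previously established only under \eqref{eq:msl}.

Several of our tools have precedents. Estimating differences of nested interpolants is the multilevel Monte Carlo idea of Heinrich \cite{Hei01}, and nested reference points were used for variance reduction in \cite{ZXG18}. Families of anchors occur in recursive regularization \cite{AZ18,CL24}, and a moving anchor in \cite{ACS23}. Comparison with a noiseless shadow sequence comes from \cite{SYL26}; see also \cite{KA26,TCS26}. The residual bound through increments follows \cite{CZ26}. Our polynomial lower bound combines a shift operator as in \cite{PR22}, random rotations as in \cite{WS16}, and an oracle that rarely reveals the next direction, as in \cite{ACD23}.

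\paragraph{Context and Contributions.} The following heuristic explains the threshold. Anchored iterates move about $1/t$ per step. STORM adds up sample differences between consecutive iterates. For $\nu$-H\"older noise, this accumulates a variance of $t\cdot t^{-2\nu}$, which is $O(1/t)$ only if $\nu=1$. Consider instead two iterates that are $n$ steps apart. Their sample difference has variance $(n/t)^{2\nu}$, and it can be averaged about $n$ times before it is out of date. This leaves $t^{-1}(n/t)^{2\nu-1}$, and the sum over dyadic $n\le t$ is $O(1/t)$ exactly when $\nu>1/2$.

The error of such an estimator fluctuates on every time scale, whereas a single Halpern anchor damps rotations only on the slowest one. We therefore add one moving anchor per scale. Each anchor forgets at the same rate as the matching part of the estimator. A change of variables then turns the correlated estimation error into martingale noise, which we control with a hierarchy of shadow sequences.

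Section~\ref{sec:alg} gives the resulting upper bounds and Section~\ref{sec:lower} the lower bounds (Table~\ref{tab:rates}). Together they show that \emph{the anytime root-mean-square rate $O(t^{-1/2})$ is attainable if and only if $\nu>1/2$}. For $\nu<1/2$, keeping all queries accurate is polynomially harder than producing one accurate output.

\subsection{Assumptions}
\begin{assumption}\label{asp:1}
The operator $G$ is monotone and $L$-Lipschitz on $\R^d$, the function $r$ is proper, closed and convex, and \eqref{eq:inclusion} has a solution $z^\star$.
\end{assumption}

Fix $z_0\in\dom r$ and let $D=\|z_0-z^\star\|$. The samples $\xi$ are i.i.d., and each may be evaluated at two points.

\begin{assumption}\label{asp:2}
The noise $\zeta(z,\xi)=\gtil(z,\xi)-G(z)$ has mean zero, and $\E\|\zeta(z_0,\xi)\|^2\le\sigma^2$. For some $\nu\in[0,1)$ and all $x,y\in\dom r$,
\[
\E\|\zeta(x,\xi)-\zeta(y,\xi)\|^2\le L^2\|x-y\|^2+M^2\|x-y\|^{2\nu}.
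\]
\end{assumption}

Using the same $L$ in both assumptions is no restriction, as $L$ may be enlarged. Condition \eqref{eq:msl}, which we call $\nu=1$, is the case $M=0$. Every oracle with bounded variance satisfies the assumption with $\nu=0$. The variance may grow quadratically with $\|z-z_0\|$.

\paragraph{Notation.} We write $\rms{X}=(\E\|X\|^2)^{1/2}$ and $\omega(\rho)=2L\rho+M\rho^\nu$. If $x,y\in\dom r$ are random and $\xi$ is independent of them, then Jensen's inequality gives
\begin{equation}\label{eq:omega}
\rms{\gtil(x,\xi)-\gtil(y,\xi)}\le\omega(\rms{x-y}),\qquad
\rms{\zeta(x,\xi)}\le\sigma+\omega(\rms{x-z_0}).
\end{equation}
We often use that $y=\prox_{\eta r}(x)$ if and only if $x-y\in\eta\,\partial r(y)$.

\section{A Multiscale Halpern Method with Two Calls}\label{sec:alg}
The parameters are constant on stages $K=1,2,\dots$. No subproblem is solved and no mini-batch is formed. Let $A\ge4000$ be an integer and set
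\[
\Gamma_K=\begin{cases}1,&\nu>1/2,\\ K^{5/2},&\nu=1/2,\\ 2^{K(1/2-\nu)},&\nu<1/2.\end{cases}
\]
Stage $K$ has levels $j=0,\dots,K$, ordered from slow to fast, and parameters
\begin{equation}\label{eq:params}
\begin{gathered}
n_j=2^{K-j}\lceil A2^K\Gamma_K^2\rceil,\qquad \theta_j=\frac1{n_j},\qquad \eta=\frac{\theta_K}{L},\qquad T_K=An_0,\\
c_j\propto\frac1{(j+1)^2}+\frac1{(K+1-j)^2}+\frac1{K+1},\qquad\sum_{j=0}^Kc_j=1,\qquad\beta_j=c_j\theta_j.
\end{gathered}
\end{equation}
We write $\bar\beta_i=\sum_{j\le i}\beta_j$ and $\bar\beta=\bar\beta_K$.

Denote the iterates of the stage by $x_0,\dots,x_{T_K}$. Level $j$ keeps the last two iterates whose indices are multiples of $n_j$. For $k=mn_j+l$ with $0\le l<n_j$, define
\[
w_k^{j,0}=x_{\max\{m-1,0\}n_j},\quad w_k^{j,1}=x_{mn_j},\quad\lambda_k^j=l\theta_j,\quad
g_k^j=(1-\lambda_k^j)G(w_k^{j,0})+\lambda_k^jG(w_k^{j,1}).
\]
Thus $g^j$ is a delayed piecewise linear interpolation of $k\mapsto G(x_k)$. With $g^{-1}=0$, the algorithm runs one STORM estimator $u^j$ for each difference $g^j-g^{j-1}$.

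At step $k$ it draws $\xi$ and, independently, a pair $(J,I)$ that equals $(j,\iota)\in\{0,\dots,K\}\times\{0,1\}$ with probability $c_j/2$. It calls the oracle at $x_k$ and $w_k^{J,I}$, and forms
\begin{equation}\label{eq:hats}
\begin{aligned}
h^{j,\iota}&=\frac2{c_j}\one\{(J,I)=(j,\iota)\}\big(\gtil(w_k^{j,\iota},\xi)-\gtil(x_k,\xi)\big),\\
\hat g^j&=\gtil(x_k,\xi)+(1-\lambda_k^j)h^{j,0}+\lambda_k^jh^{j,1},\qquad
\hat g_+^j=\hat g^j+\theta_j(h^{j,1}-h^{j,0}),
\end{aligned}
\end{equation}
with $\hat g^{-1}=\hat g_+^{-1}=0$.

\begin{algorithm}[h]
\caption{A multiscale Halpern method with multilevel STORM}
\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $z_0\in\dom r$. Draw $\xi$, and set $x=z_0$ and $u=\gtil(z_0,\xi)$.
\FOR{$K=1,2,\dots$}
\STATE Take the parameters \eqref{eq:params}. Set $x_0=x$, $a_k^0\equiv z_0$, $u_0^0=u$, and $a_0^j=x$, $u_0^j=0$ for $1\le j\le K$
\FOR{$k=0,\dots,T_K-1$}
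\STATE Make two oracle calls and form \eqref{eq:hats}
\STATE $v_k=\sum_{j=0}^Ku_k^j+\gtil(x_k,\xi)-\hat g^K$
\STATE $x_{k+1}=\prox_{\eta r}\big((1-\bar\beta)x_k+\sum_{j=0}^K\beta_ja_k^j-\eta v_k\big)$
\STATE $a_{k+1}^j=(1-\theta_j)a_k^j+\theta_jx_k$ for $1\le j\le K$
\STATE $u_{k+1}^j=\hat g_+^j-\hat g_+^{j-1}+(1-\theta_j)\big(u_k^j-\hat g^j+\hat g^{j-1}\big)$ for $0\le j\le K$
\ENDFOR
\STATE Set $x=x_{T_K}$ and $u=\sum_ju_{T_K}^j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Number the iterations consecutively across stages. Let $z_t$ be the iterate $x_k$ at iteration $t$, and let $z_t'$ be the second query point. The main result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:main}
There is an absolute constant $A$ for which the following holds. Let Assumptions~\ref{asp:1} and~\ref{asp:2} hold, and let $R>0$ satisfy $R\ge\max\{D,\ \sigma/L,\ (M/L)^{1/(1-\nu)}\}$. Then, for every $t\ge1$, Algorithm~\ref{alg:1} satisfies $\rms{z_t-z_0}\le C_\nu R$ and
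\[
\rms{\cG(z_t)}+\rms{\cG(z_t')}\le C_\nu LR\,\rho_\nu(t),\qquad
\rho_\nu(t)=\begin{cases}t^{-1/2},&\nu>1/2,\\ t^{-1/2}\log^{5/2}(t+1),&\nu=1/2,\\ t^{-1/(3-2\nu)},&\nu<1/2,\end{cases}
\]
where $C_\nu$ depends only on $\nu$.
\end{theorem}

The algorithm does not use $D$, $\sigma$ or $M$, and it is the same for all $\nu>1/2$. Other optimality measures follow directly.

\begin{corollary}\label{cor:measures}
In the setting of Theorem~\ref{th:main}, let $\bar u_t$ be the value of $\sum_ju_k^j$ at iteration $t$, and let $z_t^+=\prox_{r/L}(z_t-\bar u_t/L)$. Then $\rms{\res(z_t^+)}=O(\rho_\nu(t))$. In particular, $O(\varepsilon^{-2})$ oracle calls give a tangent residual of $\varepsilon$ whenever $\nu>1/2$. If $r$ is the indicator of a set $Z$ and $\mathcal U\subseteq Z$ is compact, then also $\E\max_{y\in\mathcal U}\langle G(z_t),z_t-y\rangle\le O(\rho_\nu(t))$.
\end{corollary}

\begin{remark}
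The proof uses the oracle only through unbiasedness and \eqref{eq:omega}. If the variance is at most $\sigma^2$ everywhere, these hold with $\nu=0$ and $M=2\sigma$ even when the two calls use independent samples. The endpoint rate $t^{-1/3}$ therefore needs only one call per sample.
\end{remark}

\subsection{Application to Nonsmooth Losses}
Consider minimizing $\E\,\ell(\langle\alpha,x\rangle-Y)$ under linear constraints. Suppose that $\|\alpha\|\le1$, that $\E Y^2<\infty$, and that $Y$ has a conditional density bounded by $\kappa$ given $\alpha$. The Lagrangian gives a problem of the form \eqref{eq:inclusion} on an unbounded set. Sampling rows or columns of the constraint matrix contributes only to the term $L^2\|x-y\|^2$ in Assumption~\ref{asp:2}.

For quantile regression and the newsvendor problem, $\ell'$ is a unit step plus a constant. The difference $|\ell'(s-Y)-\ell'(s'-Y)|$ is then the indicator of an event of probability at most $\kappa|s-s'|$. Hence $G$ is Lipschitz and $\nu=1/2$. Theorem~\ref{th:main} gives the rate $\widetilde O(t^{-1/2})$, although the samples are discontinuous.

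For $\ell(s)=|s|^p/p$ with $1<p<3/2$, scaling gives $\int(\ell'(s+h)-\ell'(s))^2ds=C_p|h|^{2p-1}$ with $C_p<\infty$. Also $\E[\ell''(s-Y)\mid\alpha]\le2\kappa+1$. So $G$ is Lipschitz and $\nu=p-1/2>1/2$, and the rate is $O(t^{-1/2})$.

\subsection{The Estimation Error as Noise in the Anchors}
For the rest of this section, fix a stage $K$. Let $\fil_k$ be the history before its step $k$. All variables below are square integrable, by induction and \eqref{eq:omega}. Put $c_{K+1}=1$, $\theta_{K+1}=2\theta_K$ and
\[
\chi_j=\min\{(j+1)^2,\ (K+2-j)^2,\ K+1\},\qquad0\le j\le K+1.
\]
The estimation errors are $d_k^j=u_k^j-(g_k^j-g_k^{j-1})$. Initially $d_0^0=u_0^0-G(x_0)$, and $d_0^j=0$ for $j\ge1$.

\begin{lemma}\label{lem:est}
There are $\fil_{k+1}$-measurable vectors $N_k^0,\dots,N_k^{K+1}$ with $\E[N_k^j\mid\fil_k]=0$ such that
\begin{equation}\label{eq:err}
d_{k+1}^j=(1-\theta_j)d_k^j+\theta_jN_k^j\quad(0\le j\le K),\qquad v_k=G(x_k)+\sum_{j=0}^Kd_k^j+N_k^{K+1}.
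\end{equation}
If $\rms{x_k-z_0}\le\varrho$ and $\rms{x_k-w_k^{j,\iota}}\le2^{-j}\varrho$ for all $j,\iota$, then
\begin{equation}\label{eq:noise}
\rms{N_k^j}\le\sigma\one\{j=0\}+25\sqrt{\chi_j}\,\omega(2^{-j}\varrho),\qquad0\le j\le K+1.
\end{equation}
\end{lemma}

Define the shifted anchors $\tilde a_k^j=a_k^j-\eta d_k^j/\beta_j$ and the map $\Phi(x)=(1-\bar\beta)x-\eta G(x)$. By \eqref{eq:err}, the algorithm takes the form
\begin{equation}\label{eq:lifted}
x_{k+1}=\prox_{\eta r}\Big(\Phi(x_k)+\sum_{j=0}^K\beta_j\tilde a_k^j-\eta N_k^{K+1}\Big),\qquad
\tilde a_{k+1}^j=\tilde a_k^j+\delta_k^j-\frac\eta{c_j}N_k^j,
\end{equation}
with drifts $\delta_k^0=\eta d_k^0/c_0$ and $\delta_k^j=\theta_j(x_k-\tilde a_k^j)$ for $j\ge1$. All the noise in \eqref{eq:lifted} consists of martingale differences.

\subsection{A Hierarchy of Shadow Sequences}
For each $i\in\{0,\dots,K\}$, \emph{shadow $i$} uses the actual shifted anchors on levels $j\le i$ and noiseless copies on the faster levels:
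\begin{equation}\label{eq:shadow}
y_{k+1}=\prox_{\eta r}\Big(\Phi(y_k)+\sum_{j\le i}\beta_j\tilde a_k^j+\sum_{j=i+1}^K\beta_jy_k^j\Big),\qquad
y_{k+1}^j=(1-\theta_j)y_k^j+\theta_jy_k.
\end{equation}
It starts from $y_0=y_0^j=x_0-\cG(x_0)/L$. We suppress $i$ in the notation. Note that $y_{k+1}$ and $y_{k+1}^j$ are $\fil_k$-measurable.

We measure progress by
\[
\cE_k=\rms{\cG(x_k)}+\rms{\textstyle\sum_ju_k^j-G(x_k)}+2^{-K}L\rms{x_k-z_0}.
\]
The next three lemmas share one hypothesis. We are given an index $k^*\le T_K$ and numbers $s_0,\dots,s_{K+1}\ge0$ and $E,F>0$ such that
\begin{equation}\label{eq:hyp}
\rms{N_k^j}\le s_j\ \text{ for all $j$ and all }k<k^*,\qquad E\ge\cE_0,\qquad
F\ge120\sum_{j=0}^{K+1}\chi_j\sqrt{\theta_j}\,s_j+2^{-K}LD.
\end{equation}
Set $\gamma=\theta_0/1000$ and
\[
\varphi_k^2=(1-\gamma)^kE^2+F^2,\qquad\varepsilon_i=\frac{8\gamma}{\bar\beta_i},\qquad
\kappa_i=\frac1{F\sqrt{\beta_i}}\Big(\sum_{j\le i}\theta_js_j+\theta_i\sum_{j=i+1}^{K+1}\frac{s_j}{\sqrt{c_j}}\Big).
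\]
Fact~\ref{fact:params} shows that $\sum_i\varepsilon_i\le1/2$ and $\sum_i\kappa_i\le1$.

First, a shadow moves only slightly faster than the anchors that drive it.

\begin{lemma}\label{lem:incr}
Assume \eqref{eq:hyp}. Let $V\ge3$ satisfy $\rms{\delta_k^j}\le\eta V\varphi_k$ for all $j\le i$ and $k\le k^*$. Then, for $k\le k^*$ and $i<j\le K$, the increments $\rms{y_{k+1}-y_k}$ and $\rms{y_{k+1}^j-y_k^j}$ of shadow $i$ are at most $(1+\varepsilon_i)\,\eta\,(V+\kappa_i)\varphi_k$.
\end{lemma}

Second, a shadow stays close to the algorithm.

\begin{lemma}\label{lem:track}
Assume \eqref{eq:hyp}. For $k\le k^*$, shadow $i$ satisfies
\[
\rms{x_k-y_k}+\rms{\tilde a_k^{i+1}-y_k^{i+1}}\le\Big(\frac4L+\frac{8\eta\kappa_i}{\theta_i}\Big)\varphi_k,
\]
where the second term on the left is omitted if $i=K$.
\end{lemma}

These two lemmas pass a bound on the drift from levels $j\le i$ to level $i+1$. The losses are summable, so the final constant does not depend on the number of levels. This is why no logarithm appears when $\nu\ne1/2$.

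\begin{lemma}\label{lem:stage}
There is an absolute constant $C_0\ge1$, independent of $A$, such that \eqref{eq:hyp} implies
\[
\cE_k\le C_0\varphi_k\qquad\text{and}\qquad\rms{x_k-w_k^{j,\iota}}\le C_02^{K-j}\varphi_k/L
\]
for all $k\le k^*$ and all $j,\iota$.
\end{lemma}

Lemma~\ref{lem:stage} bounds the movement in terms of the noise, and Lemma~\ref{lem:est} bounds the noise in terms of the movement. Theorem~\ref{th:main} follows by an induction that alternates between them.

\section{Lower Bounds}\label{sec:lower}
Fix an integer $m\ge1$. In round $t=1,2,\dots$, an \emph{$m$-call algorithm} chooses a nonempty set $X_t\subseteq\dom r$ of at most $m$ points. The choice is a measurable function of the earlier answers and of the algorithm's own randomness. It then receives $\gtil(z,\xi_t)$ for all $z\in X_t$, where $\xi_t$ is a fresh sample. The algorithm knows $d$, $r$, $\nu$ and all constants, and its memory and computation are unrestricted.

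Let $\mathcal P_\nu$ be the class of instances, in all dimensions, that satisfy Assumptions~\ref{asp:1} and~\ref{asp:2} with $z_0=0$, $L=\sigma=1$, $M=3$ and $D\le2$. For $q\in\{1,2\}$, the worst-case error of the algorithm is
\[
\epsilon_q(t)=\sup_{\mathcal P_\nu}\Big(\E\max_{z\in X_t}\|\cG(z)\|^q\Big)^{1/q}.
\]
By Theorem~\ref{th:main}, Algorithm~\ref{alg:1} is a $2$-call algorithm with $\epsilon_2(t)=O(\rho_\nu(t))$.

\begin{theorem}\label{th:lower}
For every $m$, every $m$-call algorithm satisfies the following.
\begin{enumerate}
\item[(a)] If $\nu<1/2$, then $\limsup_{t\to\infty}t^{1/(3-2\nu)}\epsilon_2(t)>0$ and $\limsup_{t\to\infty}t^{2/(5-2\nu)}\epsilon_1(t)>0$.
\item[(b)] If $\nu=1/2$, then $\limsup_{t\to\infty}\sqrt{t\log\log t/\log t}\;\epsilon_2(t)>0$.
\item[(c)] For every $\nu$ and $t$, we have $\epsilon_2(t)\ge1/(4\sqrt t)$.
\end{enumerate}
\end{theorem}

For $\nu\ne1/2$, no algorithm can therefore replace the $O(\rho_\nu(t))$ of Theorem~\ref{th:main} by $o(\rho_\nu(t))$, and more than two calls do not help. The second claim in (a) shows that below the threshold even the expected norm converges polynomially more slowly than $t^{-1/2}$. The limit superior in (a) is necessary, since a fixed-horizon method can be accurate along a sparse sequence of times.

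The proofs are in Appendix~\ref{app:lower}. In (a), accuracy $\varepsilon$ requires finding about $1/\varepsilon$ hidden directions in order. H\"older noise can hide the next direction from a query with residual $\varepsilon$, except with probability about $\varepsilon^{2-2\nu}$. In (b), the algorithm has to follow an unknown curve that is observed through Brownian-like noise. It has few samples of the parts that it reached most recently, and the resulting errors add up to a harmonic sum.

\section{Conclusions}
Mean-square Lipschitz continuity is not needed for the anytime rate $O(t^{-1/2})$. On the H\"older scale the exact requirement is $\nu>1/2$, and below it the optimal rate is $t^{-1/(3-2\nu)}$. We have not determined the power of the logarithm at $\nu=1/2$, or the optimal rate of the first moment for $\nu<1/2$. Our stage lengths use $\nu$ when $\nu\le1/2$, and it is open whether they can be chosen adaptively. The constant $A$ from our proof is large, and we did not optimize it.

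\appendix
\section{Analysis of Algorithm~\ref{alg:1}}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $Q\ge8C_0$ be a constant, fixed below, and put $E_K=QLR2^{-K}$. We show by induction that stage $K$ starts with $\cE_0\le E_K$. For $K=1$, the identity $\cG(z^\star)=0$ gives $\cE_0\le3LD+\sigma\le4LR\le E_1$.

In stage $K$, take $E=E_K$, $F=E_K/(4C_0)$ and $\varrho=2C_0QR$. Let $s_j$ be the right-hand side of \eqref{eq:noise}. We first check the condition on $F$ in \eqref{eq:hyp}. We have $\sqrt{\theta_0}\le2^{-K}/(\sqrt A\,\Gamma_K)$ and $\Gamma_K\ge1$, as well as $\sigma\le LR$ and $MR^\nu\le LR$. Fact~\ref{fact:params}(d) gives
\[
\sum_j\chi_j\sqrt{\theta_j}\,s_j
=\sqrt{\theta_0}\Big(\sigma+25\sum_j\chi_j^{3/2}\big(2L\varrho\,2^{-j/2}+M\varrho^\nu2^{j(1/2-\nu)}\big)\Big)
\le\frac{LR2^{-K}}{\sqrt A}\big(C_1Q+C_\nu'Q^\nu\big),
\]
where $C_1$ is absolute and $C_\nu'$ depends only on $\nu$. Since $\nu<1$, we can fix $Q=Q(\nu)\ge8C_0$ with $C_\nu'Q^\nu\le C_1Q$. Fix the absolute constant $A\ge4000$ so that
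\[
240C_1/\sqrt A\le1/(8C_0)\qquad\text{and}\qquad e^{-A/1000}\le(4C_0)^{-2}.
\]
Then $120\sum_j\chi_j\sqrt{\theta_j}s_j\le F/2$ and $2^{-K}LD\le E_K/Q\le F/2$, as required.

We next prove the noise bound in \eqref{eq:hyp} by induction on $k^*$. It is vacuous for $k^*=0$. Suppose that it holds for some $k^*<T_K$. Since $\varphi_k\le2E_K$, Lemma~\ref{lem:stage} gives
\[
\rms{x_{k^*}-z_0}\le\varrho,\qquad\rms{x_{k^*}-w_{k^*}^{j,\iota}}\le2^{-j}\varrho.
\]
Lemma~\ref{lem:est} then gives $\rms{N_{k^*}^j}\le s_j$. Hence \eqref{eq:hyp} holds with $k^*=T_K$.

By Lemma~\ref{lem:stage}, $\cE_k\le2C_0E_K$ throughout the stage. Since $(1-\gamma)^{T_K}\le e^{-A/1000}$, we also have $\cE_{T_K}\le\sqrt2C_0F\le E_{K+1}$. The weight $2^{-K}$ in the definition of $\cE$ decreases at the next stage, so the induction on $K$ is complete.

The bound on $\cE_k$ controls $\rms{\cG(z_t)}$ and $\rms{z_t-z_0}$. The point $z_t'$ is an iterate of the same stage, with an index drawn independently of the past. Hence $\rms{\cG(z_t')}\le2C_0E_K$ as well. Finally, if iteration $t\ge1$ lies in stage $K$, then $t\le T_1+\dots+T_K=O(4^K\Gamma_K^2)$ and $K=O(\log(t+1))$. In all three cases this gives $2^{-K}=O(\rho_\nu(t))$.
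\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:measures}]
We have $L(z_t-z_t^+)-\bar u_t\in\partial r(z_t^+)$, and nonexpansiveness gives $L\|z_t-z_t^+\|\le\|\cG(z_t)\|+\|\bar u_t-G(z_t)\|$. Therefore
\[
\res(z_t^+)\le2L\|z_t-z_t^+\|+\|\bar u_t-G(z_t)\|\le2\|\cG(z_t)\|+3\|\bar u_t-G(z_t)\|,
\]
whose root mean square is at most $3\cE_k$. For the gap, \cite[Corollary~D.2]{KA26} states that for $z\in Z$,
\[
\max_{y\in\mathcal U}\langle G(z),z-y\rangle\le\Big(\max_{y\in\mathcal U}\|z_0-y\|+\frac{\|G(z_0)\|}L+2\|z-z_0\|\Big)\|\cG(z)\|+\frac{\|\cG(z)\|^2}L.
\]
Take expectations, and apply the Cauchy--Schwarz inequality and Theorem~\ref{th:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}
The definition of $g^j$ gives $g_{k+1}^j=g_k^j+\theta_j(G(w_k^{j,1})-G(w_k^{j,0}))$. This also holds when $n_j$ divides $k+1$, in which case both sides equal $G(w_k^{j,1})$. Hence $\E[\hat g^j\mid\fil_k]=g_k^j$ and $\E[\hat g_+^j\mid\fil_k]=g_{k+1}^j$. Define
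\[
Y^j=\frac{(\hat g_+^j-\hat g^j)-(\hat g_+^{j-1}-\hat g^{j-1})}{\theta_j}+\hat g^j-\hat g^{j-1}\quad(0\le j\le K),\qquad Y^{K+1}=\gtil(x_k,\xi)-\hat g^K,
\]
and let $N_k^j=Y^j-\E[Y^j\mid\fil_k]$. The update of the estimator reads $u_{k+1}^j=(1-\theta_j)u_k^j+\theta_jY^j$. The difference $g^j-g^{j-1}$ satisfies the same recursion with $\E[Y^j\mid\fil_k]$ in place of $Y^j$. Subtracting gives the first identity in \eqref{eq:err}. The second follows from $\sum_ju_k^j=g_k^K+\sum_jd_k^j$.

Put $H_j=\sqrt{10\chi_j}\,\omega(2^{-j}\varrho)$. By \eqref{eq:omega}, $\rms{h^{j,\iota}}\le\sqrt{2/c_j}\,\omega(2^{-j}\varrho)$. Fact~\ref{fact:params}(a) and $\omega(2\rho)\le2\omega(\rho)$ then give $\rms{h^{j,\iota}}\le H_j$ and $\rms{h^{j-1,\iota}}\le2H_j$.

Centering does not increase $\rms{\cdot}$. For $1\le j\le K$, the terms $\gtil(x_k,\xi)$ cancel in $Y^j$ and $\theta_{j-1}=\theta_j/2$, so $\rms{N_k^j}\le3H_j+2\cdot2H_j=7H_j$. In the same way, $\rms{N_k^{K+1}}\le2H_{K+1}$ and $\rms{N_k^0}\le3H_0+\sigma+\omega(\varrho)$. Since $7\sqrt{10}<25$, this proves \eqref{eq:noise}.\qed

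\subsection{Proof of Lemma~\ref{lem:incr}}
By monotonicity, Lipschitz continuity and Fact~\ref{fact:params}(a,b),
\[
\|\Phi(y)-\Phi(y')\|^2\le\big((1-\bar\beta)^2+\eta^2L^2\big)\|y-y'\|^2\le(1+\gamma)(1-\bar\beta)^2\|y-y'\|^2.
\]
The triangle inequality and convexity of the square then give, for any vectors $b_0,\dots,b_K$,
\begin{equation}\label{eq:onestep}
\Big\|\Phi(y)-\Phi(y')+\sum_j\beta_jb_j\Big\|^2\le(1+\gamma)\Big((1-\bar\beta)\|y-y'\|^2+\sum_j\beta_j\|b_j\|^2\Big).
\end{equation}

Let $P_k=\E\|y_{k+1}-y_k\|^2$ and $P_k^j=\E\|y_{k+1}^j-y_k^j\|^2$. By \eqref{eq:lifted}, \eqref{eq:shadow} and nonexpansiveness, $\|y_{k+2}-y_{k+1}\|$ is at most the norm of
\[
\Phi(y_{k+1})-\Phi(y_k)+\sum_{j\le i}\beta_j\delta_k^j+\sum_{j>i}\beta_j(y_{k+1}^j-y_k^j)-\eta\sum_{j\le i}\theta_jN_k^j.
\]
The last term has conditional mean zero, and the others are $\fil_k$-measurable. For $k<k^*$, the root mean square of the last term is at most $\eta\kappa_iF\sqrt{\beta_i}\le\eta\kappa_i\varphi_k\bar\beta_i^{1/2}$. So \eqref{eq:onestep} gives
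\[
P_{k+1}\le(1+\gamma)\Big((1-\bar\beta)P_k+\sum_{j>i}\beta_jP_k^j+\bar\beta_i\eta^2(V^2+\kappa_i^2)\varphi_k^2\Big).
\]
By convexity we also have $P_{k+1}^j\le(1-\theta_j)P_k^j+\theta_jP_k$.

At the start, $P_0^j=0$. The vector $s=\cG(x_0)-G(x_0)$ lies in $\partial r(y_0)$, so $y_0=\prox_{\eta r}(y_0+\eta s)$. Moreover $\|G(y_0)+s\|\le2\|\cG(x_0)\|$. Nonexpansiveness gives
\[
\|y_1-y_0\|\le\big\|\bar\beta_i(x_0-y_0)+\beta_0(z_0-x_0)-\eta d_0^0-\eta(G(y_0)+s)\big\|.
\]
Since $\bar\beta_i\le\eta L$ and $\beta_0\le\eta2^{-K}L$, we get $\sqrt{P_0}\le3\eta\cE_0\le\eta V\varphi_0$. The claim follows from Lemma~\ref{lem:compare} with $U=\eta^2(V^2+\kappa_i^2)$, $f=\bar\beta_iU$ and $f_j=0$.\qed

\subsection{Proof of Lemma~\ref{lem:track}}
Now let $P_k=\E\|x_k-y_k\|^2$, and $P_k^j=\E\|\tilde a_k^j-y_k^j\|^2$ for $i<j\le K$. The anchors of the levels $j\le i$ cancel between \eqref{eq:lifted} and \eqref{eq:shadow}. Thus
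\begin{align*}
\|x_{k+1}-y_{k+1}\|&\le\Big\|\Phi(x_k)-\Phi(y_k)+\sum_{j>i}\beta_j(\tilde a_k^j-y_k^j)-\eta N_k^{K+1}\Big\|,\\
\tilde a_{k+1}^j-y_{k+1}^j&=(1-\theta_j)(\tilde a_k^j-y_k^j)+\theta_j(x_k-y_k)-\frac\eta{c_j}N_k^j.
\end{align*}
Square and take expectations. The cross terms with the noise vanish. By \eqref{eq:onestep}, convexity and $F\le\varphi_k$, the recursions of Lemma~\ref{lem:compare} hold with
\[
f=\frac{\eta^2s_{K+1}^2}{F^2},\qquad f_j=\frac{\eta^2s_j^2}{c_j^2\theta_jF^2}.
\]
Put $\tau=\eta\kappa_i/\theta_i$. By the definition of $\kappa_i$,
\[
f+\sum_{j>i}\beta_jf_j=\frac{\eta^2}{F^2}\sum_{j=i+1}^{K+1}\frac{s_j^2}{c_j}\le\beta_i\tau^2.
\]
Also $P_0=P_0^j=\rms{\cG(x_0)}^2/L^2\le\varphi_0^2/L^2$. We may therefore take $U=L^{-2}+2\tau^2$. If $i<K$, then $\beta_{i+1}\ge\beta_i/2$ gives $f_{i+1}\le2\tau^2$. Since $\varepsilon_i\le1$, Lemma~\ref{lem:compare} bounds the left-hand side of the claim by $(4\sqrt U+2\tau)\varphi_k\le(4/L+8\tau)\varphi_k$.\qed

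\subsection{Proof of Lemma~\ref{lem:stage}}
Throughout, $k\le k^*$.

\emph{Drifts.} By \eqref{eq:err}, $\E\|d_k^j\|^2\le(1-\theta_j)^{2k}\E\|d_0^j\|^2+\theta_js_j^2$. Hence
\begin{equation}\label{eq:dbound}
\rms{d_k^0}\le\varphi_k,\qquad\sum_{j=1}^K\rms{d_k^j}\le F.
\end{equation}
Define $V_0=5$ and $V_{i+1}=(1+\varepsil_i)(V_i+17\kappa_i+8\cdot2^{i-K})$. This sequence increases. By Fact~\ref{fact:params}(b,c), $V_{K+1}\le e^{1/2}(5+17+16)\le63$.

We claim that $\rms{\delta_k^j}\le\eta V_i\varphi_k$ for all $j\le i\le K$. For $i=0$, this follows from \eqref{eq:dbound} and $c_0\ge1/5$. Suppose that it holds for some $i<K$. In terms of shadow $i$,
\[
\delta_k^{i+1}=(y_{k+1}^{i+1}-y_k^{i+1})+2\theta_i\big[(x_k-y_k)-(\tilde a_k^{i+1}-y_k^{i+1})\big].
\]
Lemmas~\ref{lem:incr} and~\ref{lem:track}, together with $\theta_i/L=\eta2^{i-K}$, give
\[
\rms{\delta_k^{i+1}}\le\eta\big[(1+\varepsilon_i)(V_i+\kappa_i)+8\cdot2^{i-K}+16\kappa_i\big]\varphi_k\le\eta V_{i+1}\varphi_k.
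\]
This proves the claim. From now on, $y$ denotes shadow $K$. One more application of the two lemmas gives
\begin{equation}\label{eq:three}
\rms{\delta_k^j}\le63\eta\varphi_k,\qquad\rms{y_{k+1}-y_k}\le63\eta\varphi_k,\qquad\rms{x_k-y_k}\le12\varphi_k/L.
\end{equation}

\emph{Stored iterates and the estimator.} We have $w_k^{j,\iota}=x_l$ for a deterministic $l$ with $0\le k-l\le2n_j$. The sequence $\varphi$ is nonincreasing, and $(1-\gamma)^{2n_0}\ge1/4$ gives $\varphi_l\le2\varphi_k$. Since $\eta n_j=2^{K-j}/L$, \eqref{eq:three} yields
\[
\rms{x_k-w_k^{j,\iota}}\le(24/L+126\eta n_j)\varphi_l\le300\cdot2^{K-j}\varphi_k/L.
\]
This is the second assertion. For $j=K$ it gives $\rms{g_k^K-G(x_k)}\le300\varphi_k$. With \eqref{eq:dbound}, the middle term of $\cE_k$ is at most $302\varphi_k$.

\emph{Residual and distance.} Let $\mu=\beta_0/\eta=c_02^{-K}L$. Let $s\in\partial r(y_{k+1})$ be the subgradient selected by the proximal step in \eqref{eq:shadow}, and put $p=G(y_{k+1})+s+\mu(y_{k+1}-z_0)$. By the definitions of the drifts,
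\[
\eta p=(1-\beta_0)(y_k-y_{k+1})+\eta\big(G(y_{k+1})-G(y_k)\big)-(\bar\beta-\beta_0)(y_k-x_k)-\sum_{j=0}^Kc_j\delta_k^j.
\]
Since $\bar\beta\le\eta L\le1$, \eqref{eq:three} gives $\rms p\le201\varphi_k$.

Monotonicity of $G+\partial r$ gives $\langle p-\mu(y_{k+1}-z_0),y_{k+1}-z^\star\rangle\ge0$, and hence $\mu\|y_{k+1}-z^\star\|\le\|p\|+\mu D$. Therefore
\[
\mu\|y_{k+1}-z_0\|\le\|p\|+2\mu D,\qquad\|\cG(y_{k+1})\|\le\|G(y_{k+1})+s\|\le2\|p\|+2\mu D.
\]
We have $\mu D\le F\le\varphi_k$ and $2^{-K}L\le5\mu$. By \eqref{eq:three}, $\rms{x_k-y_{k+1}}\le75\varphi_k/L$. Since $\cG$ is $3L$-Lipschitz, the first and last terms of $\cE_k$ are also bounded by absolute multiples of $\varphi_k$.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{th:lower}(a)}
Let $\alpha=2-2\nu\in(1,2]$. We prove both claims together by taking either $(q,\epsilon)=(\alpha,\epsilon_2)$ or $(q,\epsilon)=(1,\epsilon_1)$. In both cases the exponent in the theorem is $a=2/(2+\alpha+q)$, and $aq<1$.

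Suppose that $\epsilon(t)=o(t^{-a})$. For large $T$, put $n=\lceil T^a\rceil\ge2$, $h=n^{-1/2}$ and $\tau=h/(2nT)$.

\emph{The operator.} Let $r$ be the indicator of the unit ball $Z\subset\R^d$, and let $e_1,\dots,e_n$ be a uniformly random orthonormal family. Define
\[
\pi_1(z)=h,\qquad\pi_{k+1}(z)=\min\{h,(\langle e_k,z\rangle-\tau)_+\}\quad(1\le k\le n),\qquad S(z)=\sum_{k=1}^n\pi_k(z)e_k.
\]
The map $S$ is nonexpansive and takes values in $Z$, so it has a fixed point in $Z$. The operator $G(z)=(z-S(z))/2$ is monotone and $1$-Lipschitz. For $z\in Z$ we have $z-G(z)\in Z$, and hence $\cG(z)=G(z)$.

Let $f(z)\in[0,h]^n$ have coordinates $f_k=(\pi_k-\pi_{k+1})_+$. The map $f$ is $2$-Lipschitz. Since $\pi_{k+1}\ge\min\{h,\langle e_k,z\rangle\}-\tau$ and $\pi_k\le h$, we have $f_k\le|\pi_k-\langle e_k,z\rangle|+\tau$. Thus
\begin{equation}\label{eq:fG}
\|f(z)\|\le2\|G(z)\|+\frac1{2nT}.
\end{equation}
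If $\pi_{n+1}(z)=0$, then $\sum_kf_k\ge h$ and so $\|f\|\ge1/n$. Consequently
\begin{equation}\label{eq:stuck}
\langle e_n,z\rangle\le\tau\quad\Longrightarrow\quad\|G(z)\|\ge\frac1{4n}.
\end{equation}

\emph{The oracle.} Write $f_{>k}=(f_{k+1},\dots,f_n)$, and set
\[
\lambda_k=(1-\|f_{>k}\|/h)_+,\qquad b(z)=\sum_{k=1}^n\lambda_kf_ke_k.
\]
The indices with $\lambda_k>0$ form a final segment, on which $\sum f_k^2\le2h^2$. With \eqref{eq:fG} this gives
\begin{equation}\label{eq:bsize}
\|b(z)\|\le\min\big\{\sqrt{2/n},\ 2\|G(z)\|+1/T\big\}.
\end{equation}
Let primes refer to a second point. We have $|\lambda_k-\lambda_k'|\le\|f-f'\|/h$. Distinguishing which of $\lambda_k,\lambda_k'$ is larger, we obtain
\[
|\lambda_kf_k-\lambda_k'f_k'|\le|f_k-f_k'|+\max\big\{f_k\one\{\lambda_k>0\},\,f_k'\one\{\lambda_k'>0\}\big\}\frac{\|f-f'\|}h.
\]
Hence $\|b-b'\|\le3\|f-f'\|$, and $b$ is $6$-Lipschitz.

For $\xi$ uniform on $(0,1)$, define
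\[
\hat b(z,\xi)=\frac{b(z)}{\|b(z)\|^\alpha}\one\{\xi\le\|b(z)\|^\alpha\},\qquad\gtil(z,\xi)=G(z)+\frac{b(z)-\hat b(z,\xi)}2,
\]
with $\hat b=0$ if $b=0$. This oracle is unbiased, and its variance is at most $1/4$. If $b\ne b'$ and $\|b'\|\le\|b\|$, then
\[
\E\|\hat b-\hat b'\|^2\le2\|b\|^{2\nu}-\frac{2\langle b,b'\rangle}{\|b\|^\alpha}\le2\|b\|^{2\nu-1}\|b-b'\|\le4\|b-b'\|^{2\nu}.
\]
The last step uses $\|b\|\ge\|b-b'\|/2$ and $2\nu\le1$. So Assumption~\ref{asp:2} holds with $M^2\le6$, and the instance belongs to $\mathcal P_\nu$.

\emph{Directions are found one at a time.} Call round $t$ \emph{informative} if $\xi_t\le\max_{z\in X_t}\|b(z)\|^\alpha$. Let $i<n$, and consider a query with $\langle e_k,z\rangle\le\tau$ for all $k>i$. Then $\pi_k=0$ for $k>i+1$, so $f_{i+1}=\pi_{i+1}$ and $\lambda_{i+1}=1$. The vector $e_{i+1}$ therefore cancels in $S(z)-b(z)$. It follows that $\|b(z)\|$, and the answer in a round that is not informative, involve only $e_1,\dots,e_i$. In an informative round, the answer involves only $e_1,\dots,e_{i+1}$.

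Consider a simulated run with the same samples and internal randomness. After $i$ informative rounds, it computes the answers, and decides whether a round is informative, with $\pi_k$ replaced by $0$ for $k>i+1$. It stops after $n$ informative rounds.

Fix the samples and the internal randomness. In the simulated run, the event that exactly $i$ rounds before $t$ are informative is determined by $e_1,\dots,e_i$. On this event, so is $X_t$. Given $e_1,\dots,e_i$, each $e_k$ with $k>i$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality bounds the conditional probability of $\langle e_k,z\rangle>\tau$ by $1/((d-n)\tau^2)$ for each such query $z$.

Take $d\ge n+4mTn^2/\tau^2$. By a union bound over $t\le T$, $i$, $k>i$ and $z$, with probability at least $3/4$ none of these events occurs. By induction on $t$, the actual run then agrees with the simulated one up to time $T$, or until the latter stops. In particular, if fewer than $n$ rounds before $T$ are informative, then \eqref{eq:stuck} applies to every point of $X_T$.

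\emph{Counting informative rounds.} By \eqref{eq:bsize} and Jensen's inequality, the expected number of informative rounds before $T$ in the actual run is at most
\[
(2/n)^{(\alpha-q)/2}\sum_{t<T}\min\{1,2\epsilon(t)+1/T\}^q=o\big(n^{-(\alpha-q)/2}\,T^{1-aq}\big)=o(n).
\]
Here we used $1-aq-a(\alpha-q)/2=a$. For large $T$, Markov's inequality shows that there are fewer than $n$ such rounds with probability at least $3/4$. Hence $\max_{z\in X_T}\|G(z)\|\ge1/(4n)$ with probability at least $1/2$. This gives $\epsilon(T)\ge1/(8n)$, which contradicts $\epsilon(T)=o(T^{-a})$.\qed

\subsection{Proof of Theorem~\ref{th:lower}(b)}
Let $g(t)=\log t/\log\log t$, which increases for large $t$. Suppose that $\epsilon_2(t)^2\le\kappa g(t)/t$ for all large $t$, where $\kappa=1/400$. For large even $T$, put
\[
\mu^2=\frac{128\kappa g(T)}T,\qquad T_0=\Big\lfloor\frac1{8\mu^2}\Big\rfloor,\qquad n=\lfloor T^{1/10}\rfloor,\qquad w=\frac1{4n}.
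\]

\emph{The instance.} Divide $[1/4,1/2]$ into $n$ cells of length $w$. Let $\psi_l\colon\R\to[0,1]$ equal $0$ to the left of cell $l$, equal $1$ to its right, and interpolate linearly on it. Let $e$ be uniform on the unit sphere of $\R^d$. Independently, let $\vartheta_1,\dots,\vartheta_n$ be i.i.d.\ $\mathcal N(0,1/(4T))$, and put $\Psi=\sum_l\vartheta_l\psi_l$.

Let $r$ be the indicator of $Z=\{x\in\R^d:\|x\|\le1\}\times[-1,1]$. A sample $\xi$ consists of independent variables $\xi^0\sim\mathrm{Bernoulli}(\mu^2)$ and $\xi^1,\dots,\xi^n\sim\mathcal N(0,w)$. For $z=(x,y)$ and $s=\langle e,x\rangle$, define
\[
G(z)=\Big(\mu(x-e),\ \frac{y-\Psi(s)}2\Big),\qquad
\gtil(z,\xi)=\Big(\mu x-\frac{\xi^0e}\mu,\ \frac{y-\sum_l(\vartheta_l+\xi^l)\psi_l(s)}2\Big).
\]
The oracle is unbiased, and its variance at $0$ is at most $1$. The noise increments have second moment
\[
\frac w4\sum_l(\psi_l(s)-\psi_l(s'))^2\le\frac w4\sum_l|\psi_l(s)-\psi_l(s')|\le\frac{|s-s'|}4.
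\]

Except with probability at most $2n\exp(-2T^{1/5})$, all $|\vartheta_l|$ are at most $T^{-2/5}$. In that case $|\Psi|\le1$, and $\Psi$ has Lipschitz constant $\ell\le4T^{-3/10}$. For large $T$ we have $\ell^2\le8\mu$, so
\[
\langle G(z)-G(z'),z-z'\rangle\ge\mu\|x-x'\|^2+\tfrac12|y-y'|^2-\tfrac\ell2\|x-x'\|\,|y-y'|\ge0.
\]
Also, $G$ is $1$-Lipschitz and vanishes at $(e,\Psi(1))\in Z$, and $z-G(z)\in Z$ for $z\in Z$. The instance thus belongs to $\mathcal P_{1/2}$, and $\cG=G$ on $Z$.

Let $Y_t=\max_{z\in X_t}\|G(z)\|$. For all values of $\vartheta$ we have $Y_t\le1+\sum_l|\vartheta_l|$, whose fourth moment is bounded uniformly in $T$. Applying the Cauchy--Schwarz inequality on the exceptional event gives, for large $T$,
\begin{equation}\label{eq:Yupper}
\E Y_t^2\le\frac{\kappa g(T)}t+T^{-2},\qquad T_0<t\le T.
\end{equation}

\emph{The cells are entered late and crossed often.} Let $s_t=\max_{(x,y)\in X_t}\langle e,x\rangle$. With probability at least $7/8$, we have $\xi_t^0=0$ for all $t\le T_0$. While $\xi_t^0=0$ and $s_t\le1/4$, the answers are $(\mu x,y/2)$.

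The first $T_0$ rounds of a run against these answers contain at most $mT_0$ queries, all independent of $e$. Take $d\ge128mT_0$. By Chebyshev's inequality, with probability at least $7/8$ all these queries have $\langle e,x\rangle\le1/4$. So the event $\mathcal A=\{s_t\le1/4\text{ for all }t\le T_0\}$ has probability at least $3/4$.

If $s_t<1/2$, then $Y_t\ge\mu/2$. For $T/2<t\le T$, \eqref{eq:Yupper} gives $\E Y_t^2\le\mu^2/32$, and so $s_t<1/2$ has probability at most $1/8$. Let $\mathcal B$ be the event that $s_t\ge1/2$ in at least $T/4$ of these rounds. By Markov's inequality, $\mathcal B$ has probability at least $3/4$.

\emph{The cost of crossing.} Let $\mathcal H_t$ be generated by $e$, all the Bernoulli variables, the internal randomness, and the observations $\vartheta_l+\xi_{t'}^l$ for those $t'<t$ and $l$ with $\psi_l(s_{t'})>0$. These determine all earlier answers, so $X_t$ is $\mathcal H_t$-measurable. Let $N_l(t)$ be the number of these observations of $\vartheta_l$.

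The choice of what is observed in a round depends only on earlier information. The likelihood of $\vartheta$ is therefore the product of the Gaussian densities of the observations. Given $\mathcal H_t$, the $\vartheta_l$ are thus independent Gaussians with variances $w/(T/n+N_l(t))$. At a query attaining $s_t$, the conditional second moment of $y-\Psi(s_t)$ is at least the conditional variance of $\Psi(s_t)$. Hence
\begin{equation}\label{eq:posterior}
\sum_{T_0<t\le T}\E Y_t^2\ge\frac w4\,\E\sum_{l=1}^n\ \sum_{T_0<t\le T}\frac{\one\{\psi_l(s_t)=1\}}{T/n+N_l(t)}.
\end{equation}

Let $F_l$ count the rounds $t\le T$ with $0<\psi_l(s_t)<1$, so that $\sum_lF_l\le T$. At the $i$th round with $\psi_l(s_t)=1$, we have $N_l(t)\le F_l+i-1$. On $\mathcal A\cap\mathcal B$ there are at least $T/4$ such rounds, and all come after $T_0$. On this event, the double sum in \eqref{eq:posterior} is at least
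\[
\sum_{l=1}^n\log\Big(1+\frac{T/4}{T/n+F_l}\Big)\ge n\log\Big(1+\frac n8\Big),
\]
because each summand is convex and decreasing in $F_l$.

The event $\mathcal A\cap\mathcal B$ has probability at least $1/2$, and $nw=1/4$. Combining this with \eqref{eq:Yupper} gives
\[
\frac{1+o(1)}{320}\log T=\frac1{32}\log\Big(1+\frac n8\Big)\le\kappa g(T)\log\frac T{T_0}+\frac1T=(\kappa+o(1))\log T.
\]
This contradicts $\kappa=1/400$.\qed

\subsection{Proof of Theorem~\ref{th:lower}(c)}
This is the classical two-point argument. Take $d=1$, $r=0$ and $\gtil(z,\xi)=z-\vartheta+\xi$, with $\xi\sim\mathcal N(0,1)$ and $\vartheta=\pm1/(2\sqrt t)$. Each round reveals one Gaussian observation of $\vartheta$. The two laws of the history before round $t$ have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the two signs, the first point of $X_t$ is thus at distance at least $|\vartheta|$ from $\vartheta$ with probability at least $1/4$. Hence $\epsilon_2(t)\ge|\vartheta|/2$.\qed

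\section{Technical Results}
\subsection{A Comparison Lemma}
We use the notation of Section~\ref{sec:alg}. Sums over $j>i$ run up to $K$.

\begin{lemma}\label{lem:compare}
Fix $0\le i\le K$ and $f,f_j\ge0$. Suppose that nonnegative sequences $P_k$ and $P_k^j$, $i<j\le K$, satisfy for $k<k^*$
\begin{align*}
P_{k+1}&\le(1+\gamma)\Big((1-\bar\beta)P_k+\sum_{j>i}\beta_jP_k^j+f\varphi_k^2\Big),\\
P_{k+1}^j&\le(1-\theta_j)P_k^j+\theta_j\big(P_k+f_j\varphi_k^2\big).
\end{align*}
Let $U$ satisfy $\bar\beta_iU\ge f+2\sum_{j>i}\beta_jf_j$ and $P_0,P_0^j\le U\varphi_0^2$. Then, for $k\le k^*$,
\[
P_k\le(1+\varepsilon_i)U\varphi_k^2,\qquad P_k^j\le\big((1+\varepsilon_i)^2U+2f_j\big)\varphi_k^2.
\]
\end{lemma}
\begin{proof}
Put $W=(1+\varepsilon_i)U$ and $W_j=\frac{\theta_j}{\theta_j-\gamma}(W+f_j)$. Since $\bar\beta_i\le\theta_j$,
\[
W\le W_j\le(1+2\gamma/\theta_j)W+2f_j\le(1+\varepsilon_i)W+2f_j.
\]
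It suffices to prove $P_k\le W\varphi_k^2$ and $P_k^j\le W_j\varphi_k^2$. These hold at $k=0$.

For the induction step, note first that $(1-\theta_j)W_j+\theta_j(W+f_j)=(1-\gamma)W_j$. Next, using $\sum_j\beta_j/\theta_j\le1$ and $\bar\beta_i(W-U)=8\gamma U\ge4\gamma W$, we get
\[
(1-\bar\beta)W+\sum_{j>i}\beta_jW_j+f\le(1-\bar\beta_i+2\gamma)W+\bar\beta_iU\le(1-2\gamma)W.
\]
Since $(1+\gamma)(1-2\gamma)\le1-\gamma$ and $(1-\gamma)\varphi_k^2\le\varphi_{k+1}^2$, both bounds pass from $k$ to $k+1$.
\end{proof}

\subsection{Numerical Consequences of Parameters}
\begin{fact}\label{fact:params}
For $A\ge4000$, the parameters \eqref{eq:params} have the following properties.
\begin{enumerate}
\item[(a)] We have $1/c_j\le5\chi_j$ for $0\le j\le K+1$, and $1/c_{j-1}\le5\chi_j$ for $1\le j\le K+1$. Also $\beta_{i+1}\ge\beta_i/2$ for $i<K$, and $\beta_i\le\bar\beta_i\le\theta_i\le1/2$ for $i\le K$.
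\item[(b)] We have $\eta^2L^2\le\gamma/4$ and $\sum_{i=0}^K\varepsilon_i\le1/2$.
\item[(c)] Under \eqref{eq:hyp}, $\sum_{i=0}^K\kappa_i\le1$.
\item[(d)] The sum $\sum_{j=0}^{K+1}\chi_j^{3/2}2^{-j/2}$ is bounded by an absolute constant. The ratio $\Gamma_K^{-1}\sum_{j=0}^{K+1}\chi_j^{3/2}2^{j(1/2-\nu)}$ is bounded by a constant depending only on $\nu$.
\end{enumerate}
\end{fact}
\begin{proof}
(a) The normalizing sum in the definition of $c_j$ is at most $\pi^2/3+1<5$. This gives the first two bounds. Each of the three terms defining $c_j$ decreases by a factor of at most $4$ from $j$ to $j+1$, while $\theta_j$ doubles. The last chain of inequalities follows from $\sum_{j\le K}c_j=1$ and $n_K\ge2$.

(b) We have $\eta^2L^2=\theta_K^2=2^K\theta_0/n_K\le\theta_0/A\le\gamma/4$. By (a), $\varepsilon_i\le8\gamma/\beta_i\le0.04\,(i+1)^22^{-i}$. Finally, $\sum_{i\ge0}(i+1)^22^{-i}=12$.

(c) The function $j\mapsto\sqrt{\chi_j}$ is $1$-Lipschitz and at least $1$, so $\sqrt{\chi_i}\le(1+|i-j|)\sqrt{\chi_j}$. The coefficient of $s_j$ in $F\kappa_i$ is therefore at most
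\[
\frac{\min\{\theta_i,\theta_j\}}{\sqrt{c_ic_j\theta_i}}=\frac{2^{-|i-j|/2}\sqrt{\theta_j}}{\sqrt{c_ic_j}}\le5(1+|i-j|)\,2^{-|i-j|/2}\,\chi_j\sqrt{\theta_j}.
\]
Sum over $i$ and use $\sum_{l\in\mathbb Z}(1+|l|)2^{-|l|/2}<24$.

(d) For the first sum, and for the second when $\nu>1/2$, use $\chi_j\le(j+1)^2$. When $\nu=1/2$, use $\chi_j\le K+1$. When $\nu<1/2$, use $\chi_j\le(K+2-j)^2$ and sum downward from $j=K+1$.
\end{proof}

\end{document}
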